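\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\ST}{\mathrm{ST}(G)}
\newcommand{\Lip}{\mathrm{Lip}_1}
\newcommand{\XX}{\mathcal X}
\newcommand{\ee}{\mathcal E}
\newcommand{\RR}{\mathbb R}
\DeclareMathOperator{\sgn}{Sgn}

\begin{document}

\title[Kantorovich potentials via spanning trees]{Kantorovich Potentials via Spanning Trees: A Short Dual Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider optimal transport for the shortest-path distance of a finite weighted graph. Bigot and Fredes proved that, if two probability measures give different masses to every non-empty proper set of vertices, then their Kantorovich potential is unique up to a constant and is a signed sum of weights along any optimal spanning tree. We give a short, self-contained proof that only involves Lipschitz functions. After a slight decrease of the weights, the edges on which a potential is tight form a forest, and a convex combination compares this potential with that of a spanning tree containing the forest. A summation by parts does the rest. The argument uses no transport plans, flows or duality theorem, and the reduction to spanning trees is proved rather than quoted.
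\end{abstract}

\maketitle

\noindent\emph{Keywords:} Kantorovich potential; weighted graph; spanning tree; Lipschitz function.

\section{Introduction}

This note is concerned with the dual solutions of optimal transport (OT) on a weighted connected graph $G$. Montrucchio and Pistone \cite{MP22} showed that the Kantorovich distance on $G$ is the smallest of the Kantorovich distances on its spanning trees. Starting from this fact, Bigot and Fredes \cite[Theorem 3.3]{BF26} proved that, under a weak non-degeneracy condition, the Kantorovich potential is unique and can be read off any tree achieving the minimum. Our purpose is to obtain their theorem directly from the definitions, by an argument of about one page that includes the result of \cite{MP22}.

\subsection{Kantorovich potentials on a finite metric space}

Let $G=(\XX,\ee_G,w)$ be a finite connected graph with positive edge weights, and let $d_G$ be its shortest-path distance. Loops play no role and are discarded. We fix two probability measures $\mu,\nu$ on $\XX$, and we write
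$$
\xi=\mu-\nu,\qquad \langle u,\xi\rangle=\sum_{x\in\XX}u(x)\xi(x)\quad\text{for } u:\XX\to\RR .
$$
For a distance $d$ on $\XX$, let $\Lip(d)$ be the set of functions $u$ with $|u(x)-u(y)|\le d(x,y)$ for all $x,y\in\XX$.

\begin{definition}
A Kantorovich potential for $d$ is a maximizer in
\begin{equation}\label{eq:K}
K_d(\mu,\nu)=\max_{u\in\Lip(d)}\langle u,\xi\rangle ,
\end{equation}
and the value $K_d(\mu,\nu)$ is the Kantorovich distance.
\end{definition}

Since $\xi$ has total mass zero, adding a constant to $u$ does not change $\langle u,\xi\rangle$. The elements of $\Lip(d)$ that vanish at a given vertex form a compact set, so potentials exist. It is classical that $K_d(\mu,\nu)$ is also the least cost of a transport plan from $\mu$ to $\nu$. We do not use this fact, and we recover it in Section \ref{sec:plans}.

\begin{definition}[\cite{BF26}]
The pair $(\mu,\nu)$ is weakly non-degenerate when the only sets $A\subset\XX$ with $\mu(A)=\nu(A)$ are $\emptyset$ and $\XX$.
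\end{definition}

We keep the notation of \cite{BF26} for trees. The set of rooted spanning trees of $G$ is $\ST$. A tree $T\in\ST$ with root $r$ inherits the weights $w$, which define a distance $d_T$. The parent of $x\neq r$ is $x^+$, so that $d_T(x,x^+)=w(x,x^+)$. We write $y\lesssim x$ if $x$ lies on the path from $y$ to $r$, endpoints included, and we set $T_x=\{y: y\lesssim x\}$. Finally, with $\sgn(0)=0$, let
\begin{equation}\label{eq:uT}
\Xi_T(x)=\mu(T_x)-\nu(T_x),\qquad
u_T(y)=\sum_{x\,:\;y\lesssim x\neq r} w(x,x^+)\,\sgn(\Xi_T(x)).
\end{equation}
A tree $T_\ast$ is called optimal if it minimizes $K_{d_T}(\mu,\nu)$ over $T\in\ST$.

\subsection{Main contributions}

\subsubsection{A proof that stays among Lipschitz functions}

The theorem of Bigot and Fredes (Theorem \ref{thm:main} below) states that, for a weakly non-degenerate pair and any optimal tree $T_\ast$, the Kantorovich potentials for $d_G$ are exactly the functions $u_{T_\ast}+c$ with $c\in\RR$. When $G$ is a tree, this is the equality case of a summation by parts. The difficulty is the passage to a general graph, that is, the identity
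\begin{equation}\label{eq:ST}
K_{d_G}(\mu,\nu)=\min_{T\in\ST}K_{d_T}(\mu,\nu)
\end{equation}
of \cite[Theorem 10]{MP22}. We derive it from two observations. The increments of a function around a cycle add up to zero, so for generic weights the Lipschitz constraint cannot be tight on a whole cycle. Moreover, constraints that are not tight at a maximizer have no effect on the maximum.

\subsubsection{Comparison with earlier arguments}

The proof in \cite{BF26} goes through transport plans. It constructs an optimal plan that has maximal diagonal and is a vertex of the transportation polytope. It then applies a theorem of Klee and Witzgall \cite{KW68}, contracts the resulting bipartite forest, and uses complementary slackness. Both \eqref{eq:ST} and the formula for the distance on a tree are imported from \cite{MP22}.

The proof of \eqref{eq:ST} in \cite{MP22}, and the short proof of Skandalis and Valette \cite[Section 3]{SV26}, go through flows. The transport cost is identified with the least cost of a flow on the edges of $G$. Cycles are then removed from an optimal flow by minimizing a piecewise affine function of the mass sent around them. To draw a conclusion about potentials, one also needs Kantorovich duality. The network simplex method \cite[Chapter 11]{AMO93} gives another route through flows, based on the choice of a leaving edge and the update of the flow at a pivot. None of these steps occurs below. They are replaced by one perturbation of the weights and one convex combination.

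Our ingredients have precedents. The summation by parts is the standard dual computation on a tree, see \cite{EM12,MP22}, and its equality case is a form of complementary slackness. Breaking ties by perturbation is a classical device of linear programming \cite{Ch52}. The closest earlier argument is \cite[Remark 3.5]{SV26}, which proposes to reach \eqref{eq:ST} by approximation with rationally independent weights. There the perturbation is applied to flows, on top of the flow formulation and of the piecewise affine function mentioned above. The fact that tight edges form a forest for a generic metric appears in the work of Gordon and Petrov \cite[Corollary 1]{GP17}. Our contribution is to combine this fact with the perturbation directly in \eqref{eq:K}, which makes the primal problem unnecessary.

\subsection{Organization of the paper}

Section \ref{sec:tree} solves \eqref{eq:K} on a tree. In Section \ref{sec:main} we prove \eqref{eq:ST} and the main theorem, and then comment on transport plans. Section \ref{sec:conclusion} contains closing remarks.

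\section{The dual problem for a distance induced by a tree}\label{sec:tree}

We first note that
\begin{equation}\label{eq:edges}
u\in\Lip(d_G)\iff |u(x)-u(y)|\le w(x,y)\ \text{ for all }\{x,y\}\in\ee_G .
\end{equation}
Indeed, $d_G\le w$ on edges, and the converse follows by summing along a shortest path. The same equivalence holds for each $T\in\ST$ with its own edges. In particular, $\Lip(d_G)\subset\Lip(d_T)$.

\begin{prop}\label{prop:tree}
Let $T\in\ST$ have root $r$. Then $u_T$ is a Kantorovich potential for $d_T$, and
\begin{equation}\label{eq:KT}
K_{d_T}(\mu,\nu)=\sum_{x\neq r}w(x,x^+)\,|\Xi_T(x)|.
\end{equation}
If $\Xi_T(x)\neq0$ for all $x\neq r$, then every Kantorovich potential for $d_T$ differs from $u_T$ by a constant.
\end{prop}

\begin{proof}
Any function $u$ satisfies $u(y)=u(r)+\sum_{x:\,y\lesssim x\neq r}(u(x)-u(x^+))$. Multiplying by $\xi(y)$ and summing over $y$ gives
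$$
\langle u,\xi\rangle=\sum_{x\neq r}\big(u(x)-u(x^+)\big)\,\Xi_T(x).
$$
For $u\in\Lip(d_T)$, the term of index $x$ is at most $w(x,x^+)|\Xi_T(x)|$. Since
$$
u_T(x)-u_T(x^+)=w(x,x^+)\sgn(\Xi_T(x)),
$$
the function $u_T$ lies in $\Lip(d_T)$ and attains all these bounds. This proves the first assertion. Any other maximizer $u$ must also attain each bound, which forces $u(x)-u(x^+)=u_T(x)-u_T(x^+)$ whenever $\Xi_T(x)\neq0$. If this holds for all $x\neq r$, then $u-u_T$ is constant.
\end{proof}

\section{Theoretical results: optimal spanning trees and potentials}\label{sec:main}

\subsection{From tight edges to spanning trees}

The next statement requires no assumption on $\mu$ and $\nu$.

\begin{prop}\label{prop:ST}
If $T_\ast$ is an optimal tree, then $K_{d_G}(\mu,\nu)=K_{d_{T_\ast}}(\mu,\nu)$.
\end{prop}

\begin{proof}
The inclusion $\Lip(d_G)\subset\Lip(d_{T_\ast})$ gives $K_{d_G}(\mu,\nu)\le K_{d_{T_\ast}}(\mu,\nu)$.

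For the converse, fix $\theta\in(0,1)$. Choose weights $w'$ with $\theta w\le w'\le w$ such that no signed sum $\sum_{e\in C}\pm w'(e)$ over a cycle $C$ of $G$ is zero. This is possible because finitely many hyperplanes cannot cover a box with non-empty interior. Let $v$ be a Kantorovich potential for these weights, that is, a maximizer of $\langle v,\xi\rangle$ subject to
\begin{equation}\label{eq:constraints}
|v(x)-v(y)|\le w'(x,y)\quad\text{for all }\{x,y\}\in\ee_G .
\end{equation}
Call an edge tight if equality holds in \eqref{eq:constraints}. The increments of $v$ around a cycle add up to zero, so no cycle consists of tight edges. As $G$ is connected, some $T\in\ST$ therefore contains all the tight edges.

For small $t>0$, the function $(1-t)v+t\,\theta u_T$ also satisfies \eqref{eq:constraints}. On the edges of $T$, this is because both $v$ and $\theta u_T$ do, as $\theta w\le w'$. On the other edges, it is because the inequality is strict for $v$. The maximality of $v$ thus gives $\langle v,\xi\rangle\ge\theta\langle u_T,\xi\rangle$. Since $w'\le w$, we have $v\in\Lip(d_G)$, and by Proposition \ref{prop:tree},
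$$
K_{d_G}(\mu,\nu)\ \ge\ \langle v,\xi\rangle\ \ge\ \theta\,\langle u_T,\xi\rangle\ =\ \theta\,K_{d_T}(\mu,\nu)\ \ge\ \theta\,K_{d_{T_\ast}}(\mu,\nu).
$$
As $\theta\in(0,1)$ is arbitrary, the result follows.
\end{proof}

\subsection{Uniqueness and expression of the Kantorovich potential}

We now obtain \cite[Theorem 3.3]{BF26}.

\begin{thm}\label{thm:main}
Let $(\mu,\nu)$ be weakly non-degenerate. Then the Kantorovich potential $u_G$ for $d_G$ is unique up to an additive constant. For any optimal tree $T_\ast$ with any root $r$, the normalization $u_G(r)=0$ gives
$$
u_G(y)=u_{T_\ast}(y)=\sum_{x\,:\;y\lesssim x\neq r}d_{T_\ast}(x,x^+)\,\sgn(\Xi_{T_\ast}(x))\qquad\text{for all }y\in\XX .
$$
\end{thm}

\begin{proof}
Potentials for $d_G$ exist; let $u$ be any of them. It belongs to $\Lip(d_{T_\ast})$, and $\langle u,\xi\rangle=K_{d_{T_\ast}}(\mu,\nu)$ by Proposition \ref{prop:ST}. Hence $u$ is a potential for $d_{T_\ast}$. For $x\neq r$, the set $(T_\ast)_x$ contains $x$ but not $r$, so $\Xi_{T_\ast}(x)\neq0$ by weak non-degeneracy. By Proposition \ref{prop:tree}, the function $u-u_{T_\ast}$ is constant, and its value is $u(r)$.
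\end{proof}

\begin{rem}
The proof only uses the $|\XX|-1$ conditions $\Xi_{T_\ast}(x)\neq0$, $x\neq r$, for the optimal tree under consideration. This is strictly weaker than weak non-degeneracy, as two Dirac masses at the ends of a path with three vertices show. A necessary and sufficient condition for uniqueness, in terms of the edges used by optimal flows, is due to Ostrovska and Ostrovskii \cite[Theorem 2.5]{OO22}.
\end{rem}

\subsection{The connection with transport plans}\label{sec:plans}

The proof of Theorem \ref{thm:main} is complete. In \cite{BF26}, however, the Kantorovich distance is first introduced as
$$
W_d(\mu,\nu)=\min_{\gamma}\sum_{x,y\in\XX}d(x,y)\gamma(x,y),
$$
where $\gamma$ ranges over the probability measures on $\XX\times\XX$ with marginals $\mu$ and $\nu$. It is then identified with \eqref{eq:K} by Kantorovich duality. To show that no work is concealed in our choice of definition, we check that this identification follows from Propositions \ref{prop:tree} and \ref{prop:ST} and the usual uncrossing argument.

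Let $T\in\ST$ and let $\gamma$ be an optimal plan for $d_T$. For $x\neq r$, let $p_x$ be the mass that $\gamma$ sends from $T_x$ to its complement, and $q_x$ the mass sent in the opposite direction. Then $p_x-q_x=\Xi_T(x)$, and the cost of $\gamma$ is $\sum_{x\neq r}w(x,x^+)(p_x+q_x)$. If $p_x$ and $q_x$ were both positive, there would be $a,a'\in T_x$ and $b,b'\notin T_x$ with $\gamma(a,b)>0$ and $\gamma(b',a')>0$. Since
$$
d_T(a,a')+d_T(b',b)\le d_T(a,b)+d_T(b',a')-2w(x,x^+),
$$
moving a small mass from $(a,b)$ and $(b',a')$ to $(a,a')$ and $(b',b)$ would preserve the marginals and lower the cost. Hence $p_x+q_x=|\Xi_T(x)|$, and \eqref{eq:KT} gives $W_{d_T}(\mu,\nu)=K_{d_T}(\mu,\nu)$. In particular, both definitions select the same optimal trees.

Finally, every plan $\gamma$ satisfies $\langle u,\xi\rangle=\sum_{x,y}(u(x)-u(y))\gamma(x,y)$, and $d_G\le d_{T_\ast}$. Therefore
$$
K_{d_G}(\mu,\nu)\le W_{d_G}(\mu,\nu)\le W_{d_{T_\ast}}(\mu,\nu)=K_{d_{T_\ast}}(\mu,\nu)=K_{d_G}(\mu,\nu),
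$$
and the two definitions also agree on $G$.

\section{Conclusion and perspectives}\label{sec:conclusion}

The uniqueness of the Kantorovich potential, its expression along an optimal tree and the identity \eqref{eq:ST} all follow from the maximization problem \eqref{eq:K} alone. Weak non-degeneracy enters only at the last step, where it fixes the increment of the potential along each edge of the tree. Our argument does not address the efficient computation of an optimal tree. For this question we refer to the simulated annealing procedure of \cite{BF26} and to the descent method of Chung and Robertson \cite{CR26}.

\begin{thebibliography}{99}

\bibitem{AMO93}
{\sc R.~K. Ahuja, T.~L. Magnanti, and J.~B. Orlin}, {\em Network Flows: Theory, Algorithms, and Applications}, Prentice Hall, 1993.

\bibitem{BF26}
{\sc J.~Bigot and L.~Fredes}, {\em Kantorovich distance via spanning trees: properties and algorithms}, arXiv:2601.08396, 2026.

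\bibitem{Ch52}
{\sc A.~Charnes}, {\em Optimality and degeneracy in linear programming}, Econometrica, 20 (1952), pp.~160--170.

\bibitem{CR26}
{\sc F.~Chung and S.~J. Robertson}, {\em Optimal transport on graphs and stochastically evolving trees}, arXiv:2608.14839, 2026.

\bibitem{EM12}
{\sc S.~N. Evans and F.~A. Matsen}, {\em The phylogenetic Kantorovich--Rubinstein metric for environmental sequence samples}, J. R. Stat. Soc. Ser. B, 74 (2012), pp.~569--592.

\bibitem{GP17}
{\sc J.~Gordon and F.~Petrov}, {\em Combinatorics of the Lipschitz polytope}, Arnold Math. J., 3 (2017), pp.~205--218. Numbering as in arXiv:1608.06848.

\bibitem{KW68}
{\sc V.~Klee and C.~Witzgall}, {\em Facets and vertices of transportation polytopes}, in Mathematics of the Decision Sciences, Part 1, Amer. Math. Soc., 1968, pp.~257--282.

\bibitem{MP22}
{\sc L.~Montrucchio and G.~Pistone}, {\em Kantorovich distance on finite metric spaces: Arens--Eells norm and CUT norms}, Inf. Geom., 5 (2022), pp.~209--245. See also arXiv:1905.07547.

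\bibitem{OO22}
{\sc S.~Ostrovska and M.~I. Ostrovskii}, {\em Isometric structure of transportation cost spaces on finite metric spaces}, Rev. R. Acad. Cienc. Exactas F\'is. Nat. Ser. A Mat., 116 (2022), Paper 153. Numbering as in arXiv:2112.02689.

\bibitem{SV26}
{\sc G.~Skandalis and A.~Valette}, {\em On the transportation cost norm on finite metric graphs}, Enseign. Math. (2), 72 (2026), pp.~467--482. Numbering as in arXiv:2601.16859.

\end{thebibliography}

\end{document}
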